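# A Direct Proof of the Characterizations of the General S-Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle and Barro characterized the validity of the S-procedure for a perturbation function $F:X\times Y\to\overline{\mathbb R}$, with $Y$ locally convex, in three ways. We prove their three theorems, under the original hypotheses, without quoting any separation, extension or biconjugation theorem. The multiplier is read off from a maximal convex cone. The same statement, applied to the conjugate of $F$, yields the dual characterization, which requires $X$ to be locally convex and $F(\cdot,0_Y)$, $F^{**}(\cdot,0_Y)$ to have the same infimum, different from $+\infty$.

**Keywords:** S-procedure, perturbational duality, maximal convex cone, linear minorant, conjugacy.

**2020 Mathematics Subject Classification:** 90C46, 90C30.

## 1. Introduction

Consider a function $F:X\times Y\to\overline{\mathbb R}$, where $X$ is a nonempty set and $Y$ is a real locally convex Hausdorff space with topological dual $Y'$. We compare the inequality

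$$F(x,0_Y)\ge 0\quad\text{for all }x\in X \tag{1}$$

with the stronger property

$$\exists\lambda\in Y'\ \text{ such that }\ F(x,y)+\langle\lambda,y\rangle\ge0\quad\text{for all }(x,y)\in X\times Y. \tag{2}$$

**Definition 1.1** ([13]). The $S_F$-procedure is called *valid* when (1) and (2) are both true or both false.

For instance, let $f,g_1,\dots,g_p$ be real functions on $X$. Put $F(x,y)=f(x)$ if $g_i(x)\le y_i$ for all $i$, and $F(x,y)=+\infty$ otherwise. Then (2) asks for nonnegative multipliers with $f+\sum_i\lambda_ig_i\ge0$, as in the classical S-procedure ([3], [11], [14]).

Volle and Barro [13] characterize validity by a cone in $Y\times\mathbb R$ (their Theorem 2.2), by the value function (Theorem 3.1), and by the conjugate of $F$ (Theorem 4.1). The first proof passes through six equivalent statements and the Hahn-Banach separation theorem. The third uses a dual value function, its lower semicontinuous hull and the Fenchel-Moreau theorem.

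The shortest later treatment known to us is due to Dinh, Goberna, Long and Volle [4, Lemmas 1, 2 and Corollaries 1, 3]. They reduce the first theorem to two membership tests at the point $(0_Y,-1)$, and we keep this reduction. They too rely on separation and, for the dual theorem, on biconjugation. A convex case is studied in [5], and further criteria are given in [2, Appendix B].

### 1.1. Notation

All convex cones contain the origin. The smallest convex cone containing a set $A$ is $\operatorname{pos}(A)$, and its closure is $\overline{\operatorname{pos}}(A)$. We write $\mathbb R_+=[0,+\infty[$, $\mathbb R_-=-\mathbb R_+$ and $\operatorname{epi}k=\{(v,r):k(v)\le r\}$. The conjugate of $k$ is $k^*(v')=\sup_v\{\langle v',v\rangle-k(v)\}$, and $k^{**}$ is the biconjugate.

Following [1] and [7], a set $B$ is *closed regarding* $A$ if $\overline B\cap A=B\cap A$, and *closed convex regarding* $A$ if $\overline{\operatorname{co}}(B)\cap A=B\cap A$. Finally, we set

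$$\mathcal F:=\{(y,r)\in Y\times\mathbb R:\ F(x,y)\le r\text{ for some }x\in X\}.$$

With $\mu=-\lambda$, property (2) becomes

$$\mathcal F\subset\operatorname{epi}\mu\quad\text{for some }\mu\in Y'. \tag{3}$$

### 1.2. Main results

Theorems 2.2, 3.1 and 4.2 below are the three theorems of [13] at full strength. The proofs are simpler in two respects.

* **No separation theorem is used.** The earlier proofs separate a point from a cone, check that the hyperplane is not vertical, and normalize. The separation theorem is in turn usually derived from the extension theorem and Minkowski gauges. Proposition 2.1 replaces this whole sequence by two paragraphs: enlarge $\mathcal F$ to a maximal cone, and observe that its lower boundary is the required linear form.
* **No second duality theorem is used.** The dual characterization follows from Proposition 2.1 applied to the conjugate. The dual value function, its hull and the Fenchel-Moreau theorem are not needed.

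The first comparison counts the results on which a proof depends. If the separation theorem is granted for free, Theorem 2.2 was already a few lines away from it, and our construction is not shorter than that deduction (Remark 2.3). However, Theorem 2.2 itself contains the Hahn-Banach theorem (Remark 2.4), so that citation carries the whole difficulty.

The use of maximal convex sets and cones is classical, see Kakutani [9], Hammer [8], and Kelley and Namioka [10]. The limiting argument of Section 4 is in the spirit of Duffin's asymptotic duality [6]. We claim no novelty for these devices, only for the resulting route to the three theorems.

## 2. $S_F$-procedure via maximal cones

**Proposition 2.1.** *Let $V$ be a real locally convex space and $A$ any subset of $V\times\mathbb R$. Then $A\subset\operatorname{epi}\mu$ for some $\mu\in V'$ if and only if $(0_V,-1)\notin\overline{\operatorname{pos}}(A)$.*

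**Proof.** Necessity is clear, since $\operatorname{epi}\mu$ is a closed convex cone that misses $(0_V,-1)$.

For sufficiency, choose a convex symmetric neighborhood $U$ of $0_V$ such that $N:=U\times\{-1\}$ misses $\operatorname{pos}(A)$. By Zorn's lemma there is a convex cone $M$, maximal among those that contain $A$ and miss $N$. We claim that

$$w\notin M\ \Longrightarrow\ -w\in M. \tag{4}$$

Indeed, if neither $w$ nor $-w$ is in $M$, maximality gives points $m+sw$ and $m'-tw$ of $N$, with $m,m'\in M$ and $s,t>0$. Their convex combination $(tm+sm')/(s+t)$ lies in both $N$ and $M$, which is impossible.

Now put

$$\mu(v):=\inf\{r\in\mathbb R:\ (v,r)\in M\}.$$

For $v\in U$ we have $(-v,-1)\notin M$, so $(v,1)\in M$ by (4). Thus $\mu\le1$ on $U$. As $M$ is a convex cone and $U$ is absorbing, $\mu$ is everywhere less than $+\infty$, positively homogeneous and subadditive. Since $(0_V,-1)\notin M$, we get $0=\mu(0_V)\le\mu(v)+\mu(-v)$, so $\mu$ is finite. If $r<\mu(v)$, then $(-v,-r)\in M$ by (4), whence $\mu(-v)\le-r$. Therefore $\mu(-v)=-\mu(v)$, and an odd sublinear function is linear. Finally, $\mu$ is continuous because $|\mu|\le1$ on $U$, and $A\subset M\subset\operatorname{epi}\mu$. □

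The main theorem follows at once.

**Theorem 2.2** ([13, Theorem 2.2]). *Suppose that $F$ is not identically $+\infty$. Then these three conditions are equivalent:*

(i) *the $S_F$-procedure is valid;*

(ii) *$\mathbb R_+\mathcal F$ is closed convex regarding $\{0_Y\}\times\mathbb R_-$;*

(iii) *$\mathbb R_+\mathcal F$ is closed convex regarding $\{(0_Y,-1)\}$.*

**Proof.** Property (1) fails exactly when $(0_Y,r)\in\mathcal F$ for some $r<0$. Together with (3) and Proposition 2.1, this gives

$$\begin{aligned}
\text{(1) fails}&\iff(0_Y,-1)\in\mathbb R_+\mathcal F,\\
\text{(2) fails}&\iff(0_Y,-1)\in\overline{\operatorname{pos}}(\mathcal F)=\overline{\operatorname{co}}(\mathbb R_+\mathcal F).
\end{aligned}$$

Hence (i)⇔(iii). The two sets on the right are cones containing the origin, so their intersections with $\{0_Y\}\times\mathbb R_-$ are determined by whether they contain $(0_Y,-1)$. Hence (ii)⇔(iii). □

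**Remark 2.3.** A reader who wishes to quote separation [12, Theorem 3.4] can obtain sufficiency in Proposition 2.1 as follows. Take a continuous linear form $\ell$ with $\ell(0_V,-1)<\inf\ell(\operatorname{pos}(A))\le0$, and scale it so that $\ell(v,r)=r-\langle\mu,v\rangle$. Being bounded below on a cone, $\ell$ is nonnegative there. This is in substance the argument of [13] and [4].

**Remark 2.4.** Theorem 2.2 implies the Hahn-Banach theorem in the form: every sublinear function $p:E\to\mathbb R$ on a real vector space has a linear minorant. Indeed, $p$ is Lipschitz for the seminorm $\max\{p(y),p(-y)\}$, so it induces a continuous sublinear function on the associated normed quotient $Y$. For $F(x,y):=p(y)$, property (1) holds and $\mathbb R_+\mathcal F=\operatorname{epi}p$ is closed and convex. The theorem then gives (2).

## 3. The $S_F$-procedure and the minorants of the value function

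The value function of $F$ and its conic hull are

$$h(y):=\inf_{x\in X}F(x,y),\qquad h_c(y):=\inf_{\theta>0}\theta h(y/\theta).$$

For a function $k$ finite at $0_Y$ and for $\epsilon\ge0$, the set $\partial^\epsilon k(0_Y)$ consists of the $\mu\in Y'$ with $k\ge k(0_Y)+\mu-\epsilon$. We write $\partial$ for $\partial^0$.

**Theorem 3.1** ([13, Theorem 3.1]). *Suppose that (1) holds, and let $\alpha:=h(0_Y)\in[0,+\infty]$. Then these conditions are equivalent:*

(i) *the $S_F$-procedure is valid;*

(ii) *some continuous linear form minorizes $h$;*

(iii) *$h^*(\mu)\le0$ for some $\mu\in Y'$.*

*When $\alpha$ is finite, they are also equivalent to each of*

(iv) $\partial^\alpha h(0_Y)\ne\emptyset$;

(v) $\partial h_c(0_Y)\ne\emptyset$.

**Proof.** Each condition says that the set $\Sigma:=\{\mu\in Y':\mu\le h\}$ is nonempty. For (i), note that $\lambda$ satisfies (2) if and only if $-\lambda\in\Sigma$. By definition, $\Sigma=\{\mu:h^*(\mu)\le0\}$ and, for finite $\alpha$, $\Sigma=\partial^\alpha h(0_Y)$. In the latter case $h_c(0_Y)=0$. By homogeneity a linear form minorizes $h_c$ if and only if it minorizes $h$, so $\Sigma=\partial h_c(0_Y)$. □

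## 4. The $S_F$-procedure and conjugacy

Now let $X$ also be a real locally convex Hausdorff space, and equip $X'$ with the $w^*$-topology. The continuous linear forms on $X'$ are then the evaluations at points of $X$, an elementary fact of linear algebra [12, §3.14]. The set

$$\mathcal F^\#:=\{(x',s)\in X'\times\mathbb R:\ F^*(x',\mu)\le s\text{ for some }\mu\in Y'\}$$

is convex, being a projection of $\operatorname{epi}F^*$. It is also stable under increasing $s$. The definition of $F^{**}$ gives

$$g(x):=F^{**}(x,0_Y)=\sup\{\langle x',x\rangle-s:\ (x',s)\in\mathcal F^\#\}. \tag{5}$$

**Proposition 4.1.** *If $(0_{X'},0)\in\overline{\mathcal F^\#}$, then $g\ge0$ on $X$. The converse is true provided that $g(a)<+\infty$ for some $a\in X$.*

**Proof.** The first assertion follows from (5) by continuity.

Conversely, let $g\ge0$ and $\beta:=g(a)<+\infty$. Fix $\epsilon>0$ and consider the convex set $A:=\mathcal F^\#-(0_{X'},\epsilon)$. If $A$ lay in the epigraph of the evaluation at some $x\in X$, then (5) would give $g(x)\le-\epsilon$. So Proposition 2.1, with $V=X'$, shows that $(0_{X'},-1)\in\overline{\operatorname{pos}}(A)$. As $A$ is convex, there is a net

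$$t_i\,(x_i',\,s_i-\epsilon)\longrightarrow(0_{X'},-1),\qquad t_i>0,\quad s_i<\epsilon,\quad(x_i',s_i)\in\mathcal F^\#.$$

By (5) at the point $a$,

$$t_i(\beta+\epsilon)\ \ge\ \langle t_ix_i',a\rangle-t_i(s_i-\epsilon)\longrightarrow1.$$

Thus $1/t_i$ is eventually bounded, and $x_i'\to0_{X'}$. Since $(x_i',\epsilon)\in\mathcal F^\#$, we obtain $(0_{X'},\epsilon)\in\overline{\mathcal F^\#}$. It remains to let $\epsilon\downarrow0$. □

**Theorem 4.2** ([13, Theorem 4.1]). *For $X$, $Y$ locally convex Hausdorff and $F:X\times Y\to\overline{\mathbb R}$, each of the following conditions implies the next:*

(i) *the $S_F$-procedure is valid;*

(ii) *the $S_{F^{**}}$-procedure is valid;*

(iii) *$\mathcal F^\#$ is $w^*$-closed regarding $\{(0_{X'},0)\}$.*

*If $F^{**}(\cdot,0_Y)$ is not identically $+\infty$, then* (ii)⇔(iii)*. All three conditions are equivalent when*

$$\inf_{x\in X}F(x,0_Y)=\inf_{x\in X}F^{**}(x,0_Y)\ne+\infty. \tag{6}$$

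**Proof.** A form $\lambda$ satisfies (2) if and only if $F^*(0_{X'},-\lambda)\le0$. So (2) means $(0_{X'},0)\in\mathcal F^\#$. The inequality $F^*(0_{X'},-\lambda)\le0$ also gives $F^{**}(x,y)\ge-\langle\lambda,y\rangle$. Since $F^{**}\le F$, property (2) is therefore the same for $F$ and for $F^{**}$.

By Proposition 4.1 and $F^{**}\le F$, we have the chain

$$(2)\ \Longrightarrow\ (0_{X'},0)\in\overline{\mathcal F^\#}\ \Longrightarrow\ g\ge0\ \Longrightarrow\ (1).$$

Conditions (iii), (ii) and (i) say that the second, third and fourth terms, respectively, imply the first. Hence (i)⇒(ii)⇒(iii). If $g\not\equiv+\infty$, Proposition 4.1 reverses the middle arrow, so (ii)⇔(iii). Under (6) we have $g\not\equiv+\infty$ and the last arrow is reversible too, so all three conditions are equivalent. □
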